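# STEP-SIZE DEPENDENCE OF THE MEAN-SQUARE DEVIATION IN TWO-NETWORK COMPETING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The steady-state mean-square deviation (MSD) of a cooperative diffusion network is, to first order, proportional to its step-size. In competing diffusion (CD), each of two teams has its own step-size. We ask how a team's MSD can depend on the pair, and we determine all possible first-order dependences for quadratic games, up to limits. Suppose the coupling between the teams is at most $\kappa<1$, as the known step-size condition for CD implies. Then the MSD, divided by the team's own step-size, is a nonnegative mixture of translates of $1/(\cosh s-\kappa)$, where $s$ is the logarithm of the step-size ratio. Conversely, least-squares games approach every such mixture. For zero-sum games $\kappa$ is replaced by $\kappa/(2+\kappa)$, and for potential games by $0$. It follows that a team can raise its own MSD by lowering its step-size, however weak the coupling, and that the worst-case factor is exactly $1/(1-\kappa^2)$.

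***Index Terms*—** Competing diffusion (CD), mean-square deviation (MSD), step-size ratio, integral representation, numerical range

## 1. INTRODUCTION

Adaptive networks are tuned by a simple rule: a smaller step-size slows adaptation and improves accuracy in proportion [1, 2]. When two networks compete, neither controls the step-size of the other. A team that slows down also changes the relative speed of the two teams, and with it the way gradient noise circulates between them.

This work studies that effect for the CD algorithm of Vlaski and Sayed [3]. Shashkov, Pavan, Cai, and Sayed [4] allowed unequal step-sizes, gave a stability condition on their ratio, and expressed the MSD as a matrix series. Their experiments show errors that decrease with the step-size, as expected when both step-sizes shrink together. We ask what can happen when one team acts alone. More generally, *which functions of the two step-sizes can be the MSD of a team?*

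Two features make the question difficult. The game Jacobian is not normal, so the MSD does not split into nonnegative contributions from its eigenvalues. Moreover, the MSD is a rational function of the step-size ratio whose degree grows with the dimension, whereas a useful answer should hold in every dimension.

Related works address other aspects of the problem. Zhao, Cai, and Sayed [5] obtain $O(\mu)$ error bounds for competing networks with a common step-size. Wei and Wang [6] determine how opponent inference affects the bias in a quadratic zero-sum game. The effect of the step-size ratio on the stability of gradient play is studied in [7, 8], and the error covariance under complete separation of time scales in [9]. To our knowledge, the possible MSD curves at finite ratios have not been described. Our answer is similar in spirit to the integral representation of the conductivity of a two-phase medium as a function of the contrast [10]. Its proof uses the Fourier method for positive definite kernels of Bhatia and Parthasarathy [11] and Kosaki [12].

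Our contributions are as follows. After a standard reduction of the network to a Lyapunov equation (Theorem 1), we identify the closure of the set of MSD curves for general-sum, zero-sum, and potential games (Theorem 2). We then derive the best possible bounds on the effect of changing the step-sizes (Theorem 3). These bounds do not depend on the dimensions, the graphs, or the noise covariance.

## 2. PROBLEM STATEMENT AND MSD PROFILE

Two teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$ control $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$, respectively. Team $t$ minimizes $J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}J_k^{(t)}$ over its own strategy. We take the risks to be quadratic, so that the game Jacobian

$$H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix}=\frac{\partial}{\partial(x,y)}\begin{bmatrix}\nabla_xJ^{(1)}\\ \nabla_yJ^{(2)}\end{bmatrix}\tag{1}$$

is constant. Throughout, $H_{11}$ and $H_{22}$ are positive definite, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm j=\sqrt{-1}$.

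### 2.1. The CD Recursion

Agent $k$ of Team 1 holds a strategy $\boldsymbol x_{k,i}$ and an estimate $\boldsymbol y'_{k,i}$ of the opposing strategy. It updates them by [3, 4]

$$\boldsymbol x_{k,i}=\sum_{\ell\in\mathcal N^{(1)}}a^{(1)}_{\ell k}\Big[\boldsymbol x_{\ell,i-1}-\mu^{(1)}\widehat{\nabla_xJ}^{(1)}_\ell(\boldsymbol x_{\ell,i-1},\boldsymbol y'_{\ell,i-1})\Big],\tag{2a}$$

$$\boldsymbol y'_{k,i}=\sum_{\ell\in\mathcal N^{(2)}}a^{(21)}_{\ell k}\boldsymbol y_{\ell,i-1}+\sum_{\ell\in\mathcal N^{(1)}}a^{(11)}_{\ell k}\boldsymbol y'_{\ell,i-1}.\tag{2b}$$

Team 2 updates $\boldsymbol y_{k,i}$ and $\boldsymbol x'_{k,i}$ symmetrically, with step-size $\mu^{(2)}$. The initial values are deterministic.

### 2.2. The MSD Profile

Let $r=\mu^{(2)}/\mu^{(1)}$ and $\Lambda=\mathrm{blkdiag}\{I_{M_1},rI_{M_2}\}$. Let $S$ be the covariance matrix of the stacked team gradients

$$\mathrm{col}\Big\{\sum_kp_k^{(1)}\widehat{\nabla_xJ}_k^{(1)}(z^\star),\ \sum_kp_k^{(2)}\widehat{\nabla_yJ}_k^{(2)}(z^\star)\Big\}$$

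at the Nash equilibrium $z^\star=\mathrm{col}\{x^\star,y^\star\}$. We define the *MSD profile* of Team 1 by

$$m(r)=\mathrm{Tr}(\Pi_{11}),\qquad \Lambda H\,\Pi+\Pi\,H^{\mathsf T}\Lambda=\Lambda S\Lambda,\tag{3}$$

where $\Pi_{11}$ is the leading $M_1\times M_1$ block of $\Pi$. Theorem 1 shows that the leading term of the steady-state error of every agent in Team 1 is

$$\mathrm{MSD}(\mu^{(1)},\mu^{(2)})=\mu^{(1)}m(r)=\mu^{(2)}\,\frac{m(r)}{r}.\tag{4}$$

Without interaction, $m$ is the constant $\frac12\mathrm{Tr}(H_{11}^{-1}S_{11})$. All statements below apply to Team 2 after exchanging the labels.

## 3. THEORETICAL ANALYSIS

We first state the assumptions and justify (4). We then characterize the profiles and derive the sensitivity bounds.

**Assumption 1 (Combination matrices).** All weights are nonnegative. Each $A^{(t)}=[a^{(t)}_{\ell k}]$ is left-stochastic and primitive, with Perron vector $p^{(t)}$. The weights in each inference step sum to one, $A^{(11)}$ and $A^{(22)}$ are primitive, and $A^{(12)}$ and $A^{(21)}$ are nonzero. □

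**Assumption 2 (Stochastic gradients).** The stochastic gradients are unbiased affine functions of $(x,y)$. Their coefficients, collected over all agents, are independent and identically distributed over time and have finite second moments. □

Assumption 2 covers the least-squares games of [4, Sec. 4], and it permits noise that is correlated across agents and teams. With additive noise, every positive semidefinite $S$ occurs. We measure the interaction between the teams by the *coupling*

$$\kappa(H)=\big\|H_{11}^{-1/2}H_{12}H_{22}^{-1/2}\big\|\;\big\|H_{22}^{-1/2}H_{21}H_{11}^{-1/2}\big\|.\tag{5}$$

**Assumption 3 (Game classes).** For a given $\kappa>0$, we have $\kappa(H)\le\kappa$, and the game belongs to one of the following classes. Each class is assigned an index $\sigma\in[0,1)$.

- **(i)** *General-sum:* $\kappa<1$. The index is $\sigma=\kappa$.
- **(ii)** *Zero-sum:* $H_{21}=-H_{12}^{\mathsf T}$, with $\kappa$ arbitrary. The index is $\sigma=\kappa/(2+\kappa)$.
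- **(iii)** *Potential:* $H_{21}=H_{12}^{\mathsf T}$ and $\kappa<1$. The index is $\sigma=0$. □

Class (i) contains the quadratic games covered by the step-size condition [4, Eq. (7)]. That condition requires

$$4r\nu_1\nu_2>(\delta_1+r\delta_2)^2,\tag{6}$$

where $\delta_1=\|H_{12}\|$, $\delta_2=\|H_{21}\|$, and we read the convexity constant $\nu_t$ as the smallest eigenvalue of $H_{tt}$. The right-hand side is at least $4r\delta_1\delta_2$, so (6) gives $\kappa(H)\le\delta_1\delta_2/(\nu_1\nu_2)<1$.

The index enters through the matrix and the sector

$$N(\omega)=H_{11}-H_{12}(\mathrm j\omega I+H_{22})^{-1}H_{21},\tag{7}$$

$$\Gamma_\sigma=\{c\in\mathbb C\setminus\{0\}:\ -\arcsin\sigma\le\arg c<\pi/2\}.\tag{8}$$

**Lemma 1 (Stability and phase).** *Under Assumption 3, all eigenvalues of $\Lambda H$ have positive real parts for every $r>0$. Moreover, $v^*N(\omega)v\in\Gamma_\sigma$ for all $\omega\ge0$ and all complex $v\ne0$.*

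*Proof.* Let $B$ and $C$ be the two matrices inside the norms in (5). For $\mathrm{Re}\,s\ge0$, each matrix $(I+sH_{tt}^{-1})^{-1}$ has norm at most one. If $\kappa<1$, then

$$I-(I+sH_{11}^{-1})^{-1}B\,(I+sr^{-1}H_{22}^{-1})^{-1}C$$

is invertible. By the Schur complement formula, so is $s\Lambda^{-1}+H$. In class (ii), $\|x\|^2+\|y\|^2/r$ is a strict Lyapunov function for $\dot z=-\Lambda Hz$. This proves the first claim.

For the second, normalize $v$ so that $e=H_{11}^{1/2}v$ is a unit vector. Then

$$v^*N(\omega)v=1-e^*BTCe,\qquad T=(I+\mathrm j\omega H_{22}^{-1})^{-1}.$$

In class (i), this number lies in the disc with center $1$ and radius $\kappa$, which is contained in $\Gamma_\kappa$.

The matrix $T$ is normal, and its eigenvalues lie in the closed lower half of the disc with diameter $[0,1]$. In classes (ii) and (iii), $\|B^{\mathsf T}e\|^2\le\kappa$, so $e^*BTB^{\mathsf T}e$ lies in the closed lower half of the disc with diameter $[0,\kappa]$. In class (ii), $v^*Nv$ therefore lies in the disc with center $1+\kappa/2$ and radius $\kappa/2$, which is contained in $\Gamma_{\kappa/(2+\kappa)}$. In class (iii), it has positive real part and nonnegative imaginary part. □

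In particular, the equilibrium is unique and (3) has a unique solution. The next result adapts the Lyapunov description of cooperative networks [2] to CD.

**Theorem 1 (Network MSD).** *Let Assumptions 1–3 hold, and fix $r>0$. As $\mu=\mu^{(1)}\to0$, every $k\in\mathcal N^{(1)}$ satisfies*

$$\lim_{i\to\infty}\mathbb E\|\boldsymbol x_{k,i}-x^\star\|^2=\mu\,m(r)+O(\mu^2).\tag{9}$$

*Proof.* Stack the deviations of all strategies and estimates from the equilibrium in $\boldsymbol w_i$. Then

$$\boldsymbol w_i=(\mathcal W-\mu\boldsymbol{\mathcal G}_i)\boldsymbol w_{i-1}-\mu\boldsymbol g_i,$$

where the pairs $(\boldsymbol{\mathcal G}_i,\boldsymbol g_i)$ are independent, identically distributed, and do not depend on $\mu$.

The matrix $\mathcal W$ is block triangular. Its diagonal blocks are the transposes of $A^{(t)}$ and $A^{(tt)}$, each in a Kronecker product with an identity. Each $A^{(tt)}$ is irreducible and substochastic with a deficient column, so its spectral radius is below one. Hence $1$ is a semisimple eigenvalue of $\mathcal W$ of multiplicity $M_1+M_2$, and all other eigenvalues lie in the open unit disc.

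The corresponding right eigenvector matrix $\mathcal U$ copies $(x,y)$ to all agents. The left eigenvector matrix $\mathcal P$ forms the Perron averages of the teams' own strategies. They satisfy

$$\mathcal P\mathcal U=I,\quad \mathcal P(\mathbb E\boldsymbol{\mathcal G}_i)\mathcal U=\Lambda H,\quad \mathcal P\,\mathbb E\boldsymbol g_i=0,\quad \mathrm{Cov}(\mathcal P\boldsymbol g_i)=\Lambda S\Lambda.$$

The spectral projections of separated groups of eigenvalues are analytic in $\mu$ [13, Ch. II]. There is thus a change of basis $V_\mu=V_0+O(\mu)$ such that

$$\mathcal T=V_\mu^{-1}(\mathcal W-\mu\mathbb E\boldsymbol{\mathcal G}_i)V_\mu=\mathrm{blkdiag}\{I-\mu\Lambda H+O(\mu^2),\ R+O(\mu)\}.$$

Here $R$ has spectral radius below one, the first block column of $V_0$ is $\mathcal U$, and the first block row of $V_0^{-1}$ is $\mathcal P$. By Lemma 1, $\|\mathcal T\|\le1-c\mu$ for small $\mu$ and some $c>0$, in a suitable fixed inner-product norm. The first block of $V_\mu^{-1}\mathbb E\boldsymbol g_i$ is $O(\mu)$, so $\mathbb E\boldsymbol w_i$ converges to a vector of size $O(\mu)$.

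The covariance of $V_\mu^{-1}\boldsymbol w_i$ obeys

$$\Sigma_i=\mathcal T\Sigma_{i-1}\mathcal T^{\mathsf T}+\mu^2\mathcal L(\Sigma_{i-1})+\mu^2Y_i,$$

where $\mathcal L$ is a linear map bounded uniformly in $\mu$, and $Y_i=\mathrm{Cov}\big(V_\mu^{-1}(\boldsymbol{\mathcal G}_i\mathbb E\boldsymbol w_{i-1}+\boldsymbol g_i)\big)$. The limit of $Y_i$ is bounded and has leading block $\Lambda S\Lambda+O(\mu)$. For small $\mu$ the recursion contracts by a factor $1-c\mu$, so $\Sigma_i\to\Sigma=O(\mu)$. The leading block $\Sigma_{\rm c}$ of $\Sigma$ then satisfies

$$\Lambda H\Sigma_{\rm c}+\Sigma_{\rm c}H^{\mathsf T}\Lambda=\mu\Lambda S\Lambda+O(\mu^2),$$

and the other blocks are $O(\mu^2)$. Therefore $\lim_i\mathbb E\boldsymbol w_i\boldsymbol w_i^{\mathsf T}=\mu\,\mathcal U\Pi\mathcal U^{\mathsf T}+O(\mu^2)$, which gives (9). □

To describe the profiles, define for $0\le\sigma<1$

$$\Phi_\sigma(r,\lambda)=\frac{(1+\lambda^2)\,r}{r^2-2\sigma\lambda r+\lambda^2},\qquad \lambda\in[0,\infty],\tag{10}$$

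with $\Phi_\sigma(r,\infty)=r$. For $0<\lambda<\infty$, this is a positive multiple of $1/(\cosh\log(r/\lambda)-\sigma)$. Let $\mathcal C_\sigma$ be the cone of functions

$$m(r)=\int_{[0,\infty]}\Phi_\sigma(r,\lambda)\,\rho(d\lambda),\qquad r>0,\tag{11}$$

where $\rho$ is a finite nonnegative measure. This cone is invariant under dilations of $r$.

We will use the following *closure property*: if $m_n\in\mathcal C_{\sigma_n}$, $\sigma_n\to\sigma<1$, and $m_n\to m$ pointwise, then $m\in\mathcal C_\sigma$. Indeed, $\Phi_{\sigma_n}(1,\lambda)\ge1$, so the representing measures have bounded mass and a subsequence converges weakly on $[0,\infty]$. For fixed $r$, the kernels are continuous in $\lambda$ and converge uniformly, so (11) passes to the limit.

The main step concerns a single matrix, which need not be normal.

**Lemma 2 (Resolvent representation).** *Let $N$ be a complex matrix with $v^*Nv\in\Gamma_\sigma$ for all $v\ne0$. For every vector $u$, the function $r\mapsto r\|(\mathrm jrI+N)^{-1}u\|^2$ belongs to $\mathcal C_\sigma$.*

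*Proof.* By the closure property, we may increase $\sigma$ slightly and then perturb $N$. We may therefore assume that $\sigma>0$, that $N$ is diagonalizable, and that its numerical range lies in the interior of $\Gamma_\sigma$. Set

$$\alpha=\arcsin\sigma,\qquad\theta=\frac\pi2+\alpha,\qquad\psi=\frac\pi2-\alpha,\qquad q=\frac\pi\theta\in(1,2).$$

All powers and logarithms below are principal.

The numerical range of $Z=-\mathrm jN$ lies in the sector $-\theta<\arg z<0$. Write $u=\sum_lu_l$ with $Zu_l=z_lu_l$. The eigenvalues $z_l$ lie in the same sector. Since $e^{\mathrm j\alpha}Z+e^{-\mathrm j\alpha}Z^*$ is positive definite, the matrix

$$G_{nl}=(e^{\mathrm j\alpha}z_l+e^{-\mathrm j\alpha}\bar z_n)\,u_n^*u_l\tag{12}$$

is positive semidefinite.

*Step 1: A scalar identity.* For $r>0$ and $z\neq0$ with $|\arg z|<\theta$,

$$\frac1{r+z}=\frac{\sin\theta}{\theta}\int_0^\infty\frac{\lambda^q}{\lambda^q+z^q}\,\frac{d\lambda}{r^2-2\sigma\lambda r+\lambda^2}.\tag{13}$$

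To see this, integrate $\zeta^{q-1}/[(\zeta^q-z^q)(r+\zeta)]$ around the sector $|\arg\zeta|\le\theta$. The small and large arcs contribute nothing in the limit. The only pole is $\zeta=z$, with residue $1/(q(r+z))$. On both rays $\zeta^q=-\lambda^q$, and

$$\frac1{r+\lambda e^{-\mathrm j\theta}}-\frac1{r+\lambda e^{\mathrm j\theta}}=\frac{2\mathrm j\lambda\sin\theta}{r^2-2\sigma\lambda r+\lambda^2}.$$

The residue theorem gives (13).

*Step 2: A positive kernel.* We claim that

$$\mathcal K_{nl}=\frac{z_l^q-\bar z_n^q}{(z_l-\bar z_n)(e^{\mathrm j\alpha}z_l+e^{-\mathrm j\alpha}\bar z_n)}\tag{14}$$

is positive semidefinite. Put $\zeta_l=e^{\mathrm j\theta/2}z_l$, so that $|\arg\zeta_l|<\theta/2$. Substitution gives

$$\mathcal K_{nl}=\frac{\zeta_l^q+\bar\zeta_n^q}{\zeta_l^2+2\sigma\zeta_l\bar\zeta_n+\bar\zeta_n^2}=(\zeta_l\bar\zeta_n)^{q/2-1}\,h(\log\zeta_l-\log\bar\zeta_n),$$

where $h(s)=\cosh(qs/2)/(\cosh s+\cos\psi)$.

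The positive definiteness of functions of this type is studied in [11, 12]. We claim no novelty for it and verify the case we need. Start from the classical integral [14, §3.983]

$$\int_{\mathbb R}\frac{e^{-\mathrm j\xi s}\,ds}{\cosh s+\cos\psi}=\frac{2\pi}{\sin\psi}\,\frac{\sinh\psi\xi}{\sinh\pi\xi},\qquad|\mathrm{Im}\,\xi|<1.$$

For real $\xi$, the Fourier transform $\hat h(\xi)$ is the real part of the right-hand side evaluated at $\xi+\mathrm jq/2$. Since $q\pi/2=\pi/2+q\psi/2$,

$$\hat h(\xi)=\frac{2\pi}{\sin\psi}\,\mathrm{Im}\,\frac{\sinh(\psi\xi+\mathrm jq\psi/2)}{\cosh(\pi\xi+\mathrm jq\psi/2)}=\frac{2\pi\sin q\psi}{\sin\psi}\,\frac{\cosh\theta\xi}{\cosh2\pi\xi+\cos q\psi}.\tag{15}$$

This is positive because $0<q\psi<\pi$. It decays like $e^{-(2\pi-\theta)|\xi|}$, so Fourier inversion extends analytically to $|\mathrm{Im}\,s|<\theta$. Hence

$$\mathcal K_{nl}=\frac1{2\pi}\int_{\mathbb R}\hat h(\xi)\;\overline{\zeta_n^{\,q/2-1+\mathrm j\xi}}\;\zeta_l^{\,q/2-1+\mathrm j\xi}\,d\xi,$$

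which is a Gram matrix.

*Step 3: The representing measure.* We have

$$\|(\mathrm jrI+N)^{-1}u\|^2=\sum_{n,l}\frac{u_n^*u_l}{z_l-\bar z_n}\Big(\frac1{r+\bar z_n}-\frac1{r+z_l}\Big).$$

Applying (13) to both fractions turns this into $\int_0^\infty\varrho(\lambda)(r^2-2\sigma\lambda r+\lambda^2)^{-1}d\lambda$, where

$$\varrho(\lambda)=\frac{\lambda^q\sin\theta}{\theta}\sum_{n,l}\frac{G_{nl}\,\mathcal K_{nl}}{(\lambda^q+\bar z_n^q)(\lambda^q+z_l^q)}.\tag{16}$$

The entrywise product of $G$ and $\mathcal K$ is positive semidefinite by the Schur product theorem, so $\varrho\ge0$. The measure $\varrho(\lambda)\,d\lambda/(1+\lambda^2)$ is finite, as the case $r=1$ shows, and it gives the representation (11). □

**Theorem 2 (Characterization of MSD profiles).** *Fix $\kappa$ and one of the classes in Assumption 3, with index $\sigma$. Consider the profiles of all games in that class, over all dimensions and all noise covariances $S$. Their closure under pointwise convergence is exactly $\mathcal C_\sigma$.*

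*In class (i), the same holds under the stronger restriction $\delta_1\delta_2\le\kappa\,\nu_1\nu_2$.*

*Proof.* *Every profile lies in $\mathcal C_\sigma$.* The solution of (3) is

$$\Pi=\frac1{2\pi}\int_{\mathbb R}(\mathrm j\omega\Lambda^{-1}+H)^{-1}S\,\big[(\mathrm j\omega\Lambda^{-1}+H)^{-1}\big]^*d\omega.$$

Replace $\omega$ by $r\omega$, eliminate the second block, and use conjugate symmetry. This gives

$$m(r)=\frac1\pi\int_0^\infty r\,\big\|(\mathrm j\omega rI+N(\omega))^{-1}U(\omega)\big\|_{\rm F}^2\,d\omega,\tag{17}$$

where $U(\omega)=[\,I,\ -H_{12}(\mathrm j\omega I+H_{22})^{-1}\,]S^{1/2}$ and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Neither $N(\omega)$ nor $U(\omega)$ depends on $r$. By Lemmas 1 and 2 and dilation invariance, the integrand belongs to $\mathcal C_\sigma$ for each $\omega>0$. Apply the closure property first to Riemann sums on compact subintervals of $(0,\infty)$, and then as these intervals expand. It follows that $m\in\mathcal C_\sigma$.

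*Every element of $\mathcal C_\sigma$ is in the closure.* Finitely supported measures on $(0,\infty)$ are weakly dense among the measures in (11). Profiles add under direct sums of games and scale linearly with $S$. It therefore suffices to approximate a positive multiple of each $\Phi_\sigma(\cdot,\lambda)$, $0<\lambda<\infty$, by games whose direct sums stay in the class. We let some coordinates of Team 2 filter its noise into a narrow frequency band, which drives one mode of Team 1.

Identify $\mathbb R^2$ with $\mathbb C$, so that multiplication by $e^{\mathrm j\phi}$ is a real rotation $O_\phi$. Choose $0\le\kappa'<\kappa$, $d>0$, and $d_1,\dots,d_L\in[d,2d]$. Let $F\in\mathbb R^{2\times L}$ have columns $f_l\in\mathbb C$. Set

$$\begin{aligned}H_{11}&=I_2,&H_{12}&=[\sqrt{\kappa'd}\,I_2,\ \epsilon F],\\ H_{21}&=\mathrm{col}\{\sqrt{\kappa'd}\,O_\phi,\ \pm\epsilon F^{\mathsf T}\},&H_{22}&=\mathrm{diag}\{d,d,d_1,\dots,d_L\}.\end{aligned}\tag{18}$$

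Let $S$ equal $\epsilon^{-2}\mathbf 1\mathbf 1^{\mathsf T}$ on the last $L$ coordinates and zero elsewhere. We use the minus sign in class (ii) and the plus sign otherwise. For small $\epsilon$, both factors in (5) are at most $\sqrt\kappa$, and direct sums preserve this bound.

Multiply the last $L$ coordinates by $\epsilon$. This similarity commutes with $\Lambda$ and does not change $\Pi_{11}$. Afterward, $\epsilon$ appears only in the block $\pm\epsilon^2F^{\mathsf T}$. At $\epsilon=0$ the system is block triangular and, for the parameters chosen below, stable by Lemma 1. Hence the solution of (3) converges as $\epsilon\to0$. The limiting profile is $r\int_0^\infty|x(\tau)|^2d\tau$, where $x,y\in\mathbb C$ start at zero and satisfy

$$r\dot x=-x-\sqrt{\kappa'd}\,y-u,\qquad \dot y=-d\,y-\sqrt{\kappa'd}\,e^{\mathrm j\phi}x,\qquad u(\tau)=\sum_lf_le^{-d_l\tau}.$$

By Parseval's identity, this profile equals

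$$\frac r{2\pi}\int_{\mathbb R}\frac{|\hat u(\omega)|^2\,d\omega}{|\mathrm j\omega r+n(\omega)|^2},\qquad n(\omega)=1-\frac{\kappa'e^{\mathrm j\phi}}{1+\mathrm j\omega/d}.\tag{19}$$

For the parameters below, $\mathrm{Re}\,n$ is bounded below by a positive constant. Thus (19) is continuous in $u\in L^2(0,\infty)$.

The available functions $u$ are dense in $L^2(0,\infty)$. Indeed, a function orthogonal to all of them has a Laplace transform that vanishes on $[d,2d]$, and hence identically. The closure of the profiles therefore contains (19) with $u(\tau)=\sqrt{2\eta}\,e^{(\mathrm j\omega_0-\eta)\tau}$, for any $\omega_0,\eta>0$. For this input, $|\hat u|^2/(2\pi)$ is a Poisson kernel centered at $\omega_0$. Letting $\eta\to0$ yields the function $r/|\mathrm j\omega_0r+n(\omega_0)|^2$.

With $\alpha=\arcsin\sigma$, choose the remaining parameters as follows.

- In class (i), take $\phi=\pi/2-\alpha$, and let $\kappa'\to\kappa$ and $d\to\infty$. Then $n(\omega_0)\to e^{-\mathrm j\alpha}\cos\alpha$.
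- In class (ii), take $\phi=\pi$ and $d=\omega_0/\sqrt{1+\kappa}$, and let $\kappa'\to\kappa$. Then $n(\omega_0)\to e^{-\mathrm j\alpha}\sqrt{1+\kappa}$.
- In class (iii), take $\kappa'=0$. Then $n(\omega_0)=1$.

In each case the limit is $ce^{-\mathrm j\alpha}$, with $c>0$ independent of $\omega_0$. For $\omega_0=c/\lambda$,

$$|\mathrm j\omega_0r+ce^{-\mathrm j\alpha}|^2=\omega_0^2\,(r^2-2\sigma\lambda r+\lambda^2),$$

which produces the required kernel.

Finally, in class (i) all summands can use the same $d$. Their direct sum then has $\nu_1=1$, $\nu_2=d$, and $\delta_1,\delta_2\le\sqrt{\kappa d}$. This proves the last assertion. □

The games (18) and their direct sums are realized by the least-squares model of [4, Sec. 4] on any network with at least two agents in Team 2. Give all agents the same true model. Give one agent $\ell$ of Team 2 the regressor covariance $\mathrm{blkdiag}\{0,\gamma S_{22}\}$ and measurement-noise variance $1/(\gamma p_\ell^2)$, where $p_\ell=p^{(2)}_\ell$. Make all other measurements noise-free. For Team 1 and for the rest of Team 2, use the respective regressor covariances

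$$\begin{bmatrix}H_{11}&H_{12}\\H_{12}^{\mathsf T}&cI\end{bmatrix},\qquad\frac1{1-p_\ell}\begin{bmatrix}cI&H_{21}^{\mathsf T}\\H_{21}&H_{22}-\gamma p_\ell S_{22}\end{bmatrix}.$$

These are positive definite for small $\gamma$ and large $c$, and they reproduce $H$ and $S$.

Theorem 2 reduces any linear inequality among finitely many values of the MSD to a calculation with the kernel (10). The following consequences bear directly on tuning.

**Theorem 3 (Sharp step-size sensitivity).** *Let Assumption 3 hold with index $\sigma$, and suppose $m\not\equiv0$. Write $D(a)=a+a^{-1}-2$. For all $r,r'>0$,*

$$(1-\sigma^2)\,D\!\left(\frac{m(r')}{m(r)}\right)\le D\!\left(\frac{r'}r\right).\tag{20}$$

*If Team 1 lowers its step-size to $\tilde\mu^{(1)}\le\mu^{(1)}$, then*

$$\mathrm{MSD}(\tilde\mu^{(1)},\mu^{(2)})\le\frac{\mathrm{MSD}(\mu^{(1)},\mu^{(2)})}{1-\sigma^2}.\tag{21}$$

*Moreover,*

$$1-\frac1{\sqrt{1-\sigma^2}}\ \le\ \frac{\partial\log\mathrm{MSD}}{\partial\log\mu^{(1)}}\ \le\ 1+\frac1{\sqrt{1-\sigma^2}}.\tag{22}$$

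*None of these bounds can be improved in any of the three classes. In classes (i) and (ii), for every admissible $\kappa>0$, the MSD can have arbitrarily many local maxima as a function of $\mu^{(1)}$.*

*Proof.* Let $r'/r=e^\beta>1$, and let $L\ge e^\beta$ solve $(1-\sigma^2)D(L)=D(e^\beta)$. This equation is equivalent to

$$(L-e^\beta)(L-e^{-\beta})=\sigma^2(L-1)^2.$$

By the arithmetic–geometric mean inequality, for every real $s$,

$$L\cosh s-\cosh(s\pm\beta)=\tfrac12(L-e^{\pm\beta})e^s+\tfrac12(L-e^{\mp\beta})e^{-s}\ge\sigma(L-1).$$

Thus $\cosh(s\pm\beta)-\sigma\le L(\cosh s-\sigma)$, and hence

$$L^{-1}\Phi_\sigma(r,\lambda)\le\Phi_\sigma(r',\lambda)\le L\,\Phi_\sigma(r,\lambda).$$

Integration against $\rho$ proves (20). When $\sigma>0$, each of these two inequalities is an equality for some $\lambda\in(0,\infty)$. When $\sigma=0$, equality holds at $\lambda=0$ and $\lambda=\infty$, respectively. Theorem 2 then shows that (20) is sharp in both directions.

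Letting $r'\to r$ gives $|d\log m/d\log r|\le(1-\sigma^2)^{-1/2}$, which is (22) by (4). A better bound on either side would integrate to an improvement of (20) for small $\beta$. Hence (22) is sharp.

For (21), put $P(r)=r^2-2\sigma\lambda r+\lambda^2$ and let $r'\ge r$. If $r\ge\sigma\lambda$, then $P(r')\ge P(r)$. Otherwise,

$$P(r')\ge(1-\sigma^2)\lambda^2\ge(1-\sigma^2)P(r).$$

The case $\lambda=\infty$ follows by continuity. Integration yields $m(r')/r'\le(1-\sigma^2)^{-1}m(r)/r$, which is (21). For $\sigma>0$, a single kernel approaches equality when $r'=\sigma\lambda$ and $r\to0$, so Theorem 2 gives sharpness. For $\sigma=0$, let $r'\to r$.

Finally, let $\sigma>0$, fix an integer $n$, and consider the element of $\mathcal C_\sigma$ defined by

$$\frac{m(r)}r=\sum_{l=1}^n\frac{\eta^l\lambda_l^2}{r^2-2\sigma\lambda_lr+\lambda_l^2},\qquad\lambda_l=\eta^{-2l}.$$

At $r=a\lambda_l$, this expression divided by $\eta^l$ tends to $1/(a^2-2\sigma a+1)$ as $\eta\to0$. For small $\eta$, its value at $\sigma\lambda_l$ therefore exceeds its values at $\sigma\lambda_l/2$ and $2\sigma\lambda_l$, for every $l$. By Theorem 2, some game satisfies these finitely many strict inequalities. Its MSD has at least $n$ local maxima. □

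The exact worst-case cost of slowing down is therefore as follows.

| Class | Supremum of the factor by which a team's own MSD increases |
|---|---|
| General-sum, $\kappa<1$ | $1/(1-\kappa^2)$ |
| Zero-sum, any $\kappa$ | $(2+\kappa)^2/(4(1+\kappa))$ |
| Potential, $\kappa<1$ | $1$ |

There is no comparable protection against a slower *opponent*. Every cone $\mathcal C_\sigma$ contains $1/r$, so dividing $\mu^{(2)}$ by any factor can multiply the MSD of Team 1 by nearly that factor, even in potential games.

Imposing (6) at the operating ratio does not improve (22) in class (i). To see this, replace $y$ by $cy$ and $\mu^{(2)}$ by $c^2\mu^{(2)}$, which leaves the strategies of Team 1 unchanged. Condition (6) becomes $4r\nu_1\nu_2>(\delta_1/c+cr\delta_2)^2$. For $c^2=\delta_1/(r\delta_2)$, this reduces to $\delta_1\delta_2<\nu_1\nu_2$, which the approximating games in Theorem 2 satisfy.

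## 4. CLOSED-FORM EXAMPLES

The games used to approach the sharp constants have many coordinates in Team 2, and that team supplies all the noise. Two examples show that neither feature is needed for a smaller step-size to be harmful.

First, consider the zero-sum game with $H_{11}=1$, $H_{12}=b\,[1,\ 1]$, and $H_{22}=\mathrm{diag}\{1,2\}$, where $b\ne0$. Its coupling is $\kappa=3b^2/2$. For $S=vv^{\mathsf T}$ with $v=\mathrm{col}\{0,1,-1\}$, evaluating (17) gives

$$\mathrm{MSD}=\frac{\mu^{(2)}b^2}{4(1+\kappa)}\left(2r+3+2b^2-\frac{2(1+\kappa)r}{3r+1}\right)^{-1}.\tag{23}$$

The expression in parentheses has derivative $2-2(1+\kappa)/(3r+1)^2$. Lowering $\mu^{(1)}$ therefore raises the MSD throughout $0<r<(\sqrt{1+\kappa}-1)/3$, although Team 1 controls a single scalar. For $b=4$, a tenfold reduction from $\mu^{(1)}=10\mu^{(2)}$ to $\mu^{(1)}=\mu^{(2)}$ raises the MSD by about 28%.

Second, let $H_{11}=H_{22}=I_2$, $H_{12}=\sqrt\kappa\,I_2$, and $H_{21}=\sqrt\kappa\,O_\phi$. Take $S=I_4$, so that both teams have isotropic noise of equal power. Solving (3) gives

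$$m(r)=\frac{(1+r)\big((1+\kappa)r+1-\kappa\cos\phi\big)}{(1-\kappa\cos\phi)(1+r)^2-r\kappa^2\sin^2\phi}.\tag{24}$$

Set $\kappa=1-\phi^4$ and let $\phi\to0$. Then $(1-\kappa\cos\phi)\,m(r)/r\to2(1+r)/(1+r^2)$. This limit increases by a factor $(1+\sqrt2)/2$ as $r$ goes from $0$ to $\sqrt2-1$.

The second family also shows why class (i) cannot extend beyond $\kappa=1$. Its mean dynamics $\dot z=-\Lambda Hz$ are stable exactly when the denominator in (24) is positive. For any $\kappa>1$, choose $\kappa\cos\phi$ slightly below one. The denominator is then positive for small $r$ and negative at $r=1$, so Team 1 can destabilize the game by slowing down.

## 5. CONCLUSION

We determined, up to closure, all the ways in which the first-order MSD of a team running CD on a quadratic game can depend on the two step-sizes. In each of the three classes considered, the curves are the nonnegative mixtures of one explicit kernel. A smaller step-size never increases a team's own first-order MSD in a potential game. In zero-sum and general-sum games it can, and we found the exact worst-case factors. These factors are suprema over all dimensions and noise covariances. The optimal constants for fixed dimensions, or for isotropic noise, are not determined here.
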